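\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{Accuracy of the maximum likelihood estimator for strongly cooperative sequential adsorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penrose and Shcherbakov proved that the maximum likelihood estimator for cooperative sequential adsorption is asymptotically normal when the rates are fixed. We ask what happens when the rates are large, as they are in their simulations. For diverging rates that are increasing and log-concave, we prove that the relative error in the top rate is asymptotically normal with variance $1/t_0$, where $t_0$ is the number of points arriving without a neighbour. We find the exact order of $t_0$ and, for flat rates, the strength of cooperation at which consistent estimation becomes impossible.
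\end{abstract}

\section{Introduction}

This paper takes up the statistical theory of cooperative sequential adsorption (CSA) developed by Penrose and Shcherbakov \cite{PS09,PS11}. In CSA, points are placed one after another in a region of $\mathbb{R}^d$. A location with $k$ earlier points within a fixed distance receives the next point at rate $\beta_k$, where $\beta_0=1$ and $\beta_k=0$ for $k>N$. The model comes from surface physics (\cite{Evans}), and it serves in statistics to describe time series of spatial locations.

Suppose that $\ell$ points are observed in a window of volume $m$. For fixed rates and $\ell$ proportional to $m$, the maximum likelihood estimator (MLE) is consistent (\cite{PS09}) and asymptotically normal, with error of order $\ell^{-1/2}$ (\cite{PS11}); see also the survey \cite{Sh}. Visibly clustered patterns, however, need large rates, and those simulated in \cite{PS11} lie between $100$ and $10000$. In the tables of that paper, a 22-fold increase in $\ell$ only about halves the relative width of the confidence intervals. This suggests a question that we have not found in the literature. How accurately can the rates be estimated when cooperation is strong, and how strong can it be before estimation fails?

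We answer it for $d\ge2$, letting $\ell$ and the rates vary with $m$. The effective sample size turns out to be the number $t_0$ of points that arrive without a neighbour. If $\beta_1,\dots,\beta_N$ are all of order $\kappa$, then
\[
t_0\asymp (m/\kappa)^{d/(d+1)}\,\ell^{1/(d+1)}.
\]
Thus in the plane the error decreases like $\ell^{-1/6}$ as a given window fills up. For geometrically increasing rates we obtain a family of exponents depending on $d$ and $N$.

The exponent $d/(d+1)$ is the one predicted by the Kolmogorov--Johnson--Mehl--Avrami picture of nucleation and growth, which is standard in the physics of lattice CSA (\cite{Evans}). For monotone lattice models this picture was made rigorous in \cite{DS,CM,BGMRS}. Linear growth of a single cluster in the continuum was proved in \cite{De,BDKLO}, again for monotone models, and \cite{BDK} dispenses with monotonicity on the one-dimensional lattice. CSA is not monotone, since a new point can block others. Most of our work goes into proving that its clusters nevertheless grow at a speed of order $\beta_N$, uniformly in the other rates.

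\section{CSA as a model of nucleation and growth}

We begin with the heuristic behind the results. It is not used in the proofs.

Measure time so that the rates are $b_k=\beta_k/\beta_N$. By time $s$, groups of $j$ close points have formed with density about $(b_0s)\cdots(b_{j-1}s)$, as long as these factors are small. A group for which the next factor is large soon acquires $N$ points and becomes a growing island. If islands spread at unit speed, then together they hold about
\[
m\,s^d\min_{1\le j\le N}(b_0s)\cdots(b_{j-1}s)
\]
points. Equating this with $\ell$ gives a time $L$, which is also the diameter of an island. About $mb_0L$ points arrive without a neighbour during that time, and only these arrivals tell us how $\beta_0$ compares with the other rates.

The doubtful step is the unit speed. Growth at rate $b_N=1$ takes place in the layer of locations with exactly $N$ neighbours. This layer is very thin where points nearly coincide, and it is absent where the island has advanced by slower steps. We show that both kinds of obstacle are created at a rate proportional to the surface of the islands, and that the delay they cause is a small fraction of the time integral of that surface. This bounds the integral by a multiple of the volume gained. The isoperimetric inequality then forces linear growth.

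\section{Notation and assumptions}

Fix $d\ge2$ and $N\ge1$. The interaction radius is known and is taken as the unit of length, so two points are \emph{neighbours} if their distance is at most $1$. We write $B(z,u)$ for a closed ball and $|U|$ for the volume of a set $U$. Let $D_m$ be a cube of volume $m$. For a given configuration, $\nu(u)$ is the number of its points in $B(u,1)$.

Let $\beta_0=1$, $\beta_1,\dots,\beta_N>0$, and $\beta_k=0$ for $k>N$. Given the first $i$ points, the next one has density proportional to $\beta_{\nu(u)}$ on $D_m$. Let $\Gamma_{k,i}$ be the volume of $\{u\in D_m:\nu(u)=k\}$ at that stage. The \emph{type} of a point is the number of its earlier neighbours. We observe the first $\ell$ points in order, and $t_k$ is the number of them of type $k$.

The same sequence is produced by the spatial birth process with rates $b_k=\beta_k/\beta_N$. For that process let $\ell(s)$ be the number of points at time $s$, let $\Gamma_k(s)$ be the volume of $\{\nu=k\}$, and let $\tau$ be the time of the $\ell$th arrival. The arrival times are not observed.

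Both $\ell$ and $\beta$ may depend on $m$, and all limits are taken as $m\to\infty$. The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$. Define
\begin{equation}\label{L}
L=\max_{1\le j\le N}\left(\frac{\ell\,\beta_N^{\,j}}{m\,\beta_0\cdots\beta_{j-1}}\right)^{1/(d+j)},
\qquad M=\frac{\ell}{L^d},\qquad n_0=\frac{mL}{\beta_N},
\end{equation}
and
\[
n_k=\ell b_k+m\prod_{j=0}^{k}\min(1,b_jL),\qquad 1\le k<N.
\]

\begin{assum}\label{A1}
For some constant $K\ge1$, the ratios $q_k=\beta_k/\beta_{k-1}$, $1\le k\le N$, satisfy $q_k\ge1/K$, and $q_{k+1}\le Kq_k$ for $k<N$.
\end{assum}
For $K=1$ this says that the rates are nondecreasing and log-concave. Flat (Eden) rates, geometric (Arrhenius) rates and the three clustered examples of \cite{PS11} all have this property.

\begin{assum}\label{A2}
$M\to\infty$ and $n_0/\ell\to0$.
\end{assum}
Informally, there are many islands, and few points arrive in isolation.

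\begin{assum}\label{A3}
For some constant $c_0>0$, with probability tending to $1$, the process places at least $\ell$ points and $\Gamma_{0,\ell}\ge c_0m$.
\end{assum}
So a positive fraction of the window is still uncovered at the end. This is automatic if $\ell\,|B(0,1)|\le(1-c_0)m$.

\section{The results}

The first theorem describes the kinetics of the model.

\begin{thr}\label{kin}
Under Assumptions \ref{A1}--\ref{A3} the following statements hold.
\begin{enumerate}
\item[(a)] There are non-random sequences $\bar\tau\asymp L$ and $\bar t\asymp n_0$ such that $\tau/\bar\tau\to1$ and $t_0/\bar t\to1$ in probability.
\item[(b)] For each $\delta>0$ there is $c>0$ such that, for large $m$ and with probability at least $1-\delta$, we have $\Gamma_N(s)\ge c\ell/L$ for all $s\in[0,\tau]$ outside a set of measure at most $\delta L$.
\item[(c)] For each $\delta>0$ and $0\le k<N$ there is $c>0$ such that, for large $m$ and with probability at least $1-\delta$, we have $b_k\Gamma_k(s)\ge cn_k/L$ on a subset of $[0,\tau]$ of measure at least $cL$.
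\end{enumerate}
\end{thr}

Our main result is the following.

\begin{thr}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the MLE $(\hb_1,\dots,\hb_N)$ exists and is unique with probability tending to $1$, and
\[
\sqrt{t_0}\left(\frac{\hb_N}{\beta_N}-1\right)\to{\cal N}(0,1)
\]
in distribution. For $1\le k<N$ we have $n_k\to\infty$ and
\begin{equation}\label{ratios}
\frac{\hb_k}{\beta_k}=\frac{\hb_N}{\beta_N}+O_\P(n_k^{-1/2}).
\end{equation}
The accuracy of $\hb_N$ cannot be improved, even if the ratios between $\beta_1,\dots,\beta_N$ are known. Namely, let $\P_h$ correspond to the rates $\beta_k^h=e^{h/\sqrt{\bar t}}\beta_k$, $k\ge1$. Then for any positive estimator $\widetilde\beta_N$ and any $y>0$,
\[
\lim_{A\to\infty}\liminf_{m\to\infty}\sup_{|h|\le A}
\P_h\left(\sqrt{\bar t}\,\bigl|\log(\widetilde\beta_N/\beta_N^h)\bigr|>y\right)\ge\P(|{\cal N}(0,1)|>y).
\]
\end{thr}

Substitution in (\ref{L}) gives the two classical cases.

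\begin{cor}\label{cor}
Let Assumption \ref{A3} hold.
\begin{enumerate}
\item[(i)] Suppose that $\beta_k\asymp\kappa$ for $1\le k\le N$, that $\kappa\ell/m\to\infty$ and that $\kappa=o(m\ell^{1/d})$. Then
\[
\bar t\asymp(m/\kappa)^{d/(d+1)}\ell^{1/(d+1)},
\]
and the vector $\sqrt{t_0}\,(\hb_k/\beta_k-1)_{k=1}^N$ converges in distribution to $(\xi,\dots,\xi)$, with a single standard normal variable $\xi$.
\item[(ii)] Suppose that $\beta_k=q^k$ for $k\le N$, where $q\to\infty$, and that $\ell\asymp m$. Put
\[
\alpha=\min_{1\le j\le N}\frac{dN+j(j-1)/2}{d+j}.
\]
If $q^{d(N-\alpha)}=o(m)$, then Theorem \ref{main} applies with $\bar t\asymp mq^{-\alpha}$.
\end{enumerate}
\end{cor}
In the plane $\alpha=2/3,\ 5/4,\ 7/4,\ 11/5$ for $N=1,2,3,4$. For large $N$ we have $\alpha\sim\sqrt{2dN}$.

The upper limit on $\kappa$ in part (i) is sharp.

\begin{thr}\label{conv}
Suppose that $\beta_k\asymp\kappa\ge1$ for $1\le k\le N$, that $\ell\,|B(0,1)|\le(1-c_0)m$, and that $m\ell^{1/d}=O(\kappa)$. Then $\E t_0=O(1)$. Moreover, no estimator of the top rate has relative error tending to $0$ in probability under both $(\beta_1,\dots,\beta_N)$ and $(2\beta_1,\dots,2\beta_N)$.
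\end{thr}

\noindent{\bf Remark.} We do not prove that $\bar t/n_0$ converges, which would presumably need a shape theorem for a single island. Nor do we claim that (\ref{ratios}) is sharp. The case $d=1$ and observation up to jamming are not covered.

\section{The model likelihood}

The conditional probability that the $i$th point has type $k$ is
\[
p_{ik}=\frac{b_k\Gamma_{k,i-1}}{\sum_{j=0}^Nb_j\Gamma_{j,i-1}}.
\]
If each true rate $\beta_k$, $0\le k\le N$, is multiplied by $e^{\theta_k}$, the log likelihood changes by the concave function
\begin{equation}\label{lik}
{\cal L}(\theta)=\sum_{k=0}^N\theta_kt_k-\sum_{i=1}^{\ell}\log\sum_{k=0}^Np_{ik}e^{\theta_k}.
\end{equation}
(If the process jams early, all sums stop at that moment.) Adding a constant to every $\theta_k$ has no effect, so we set $\theta_N=0$. A maximiser $\hth$ gives the MLE through $\hb_k/\beta_k=\exp(\hth_k-\hth_0)$. Put
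\[
\pi_k=\sum_ip_{ik},\qquad S_k=t_k-\pi_k,\qquad w_{jk}=\sum_ip_{ij}p_{ik}.
\]
For $I\subset\{0,\dots,N\}$, the sum $S_I=\sum_{k\in I}S_k$ is the terminal value of a martingale with predictable variation $w_I=\sum_{j\in I,\,k\notin I}w_{jk}$. This martingale structure was also the starting point of \cite{PS11}.

The $w_{jk}$ have very different orders of magnitude, so we avoid inverting the information matrix. Instead we sum the likelihood equations over the largest parameters, a device familiar from the Bradley--Terry model (cf.\ \cite{SY}).

\begin{lm}\label{cut}
Let $\theta$ maximise ${\cal L}$ subject to $\max_k\theta_k-\min_k\theta_k\le1$. If $I$ is a nonempty proper subset of $\{0,\dots,N\}$ and $\Delta=\min_{k\in I}\theta_k-\max_{k\notin I}\theta_k>0$, then $\Delta\, w_I\le2S_I$.
\end{lm}
{\it Proof.} Let $p_i$ and $p_i'$ be the conditional probabilities that the $i$th type lies in $I$, under the true and the modified rates. Lowering $\theta$ slightly on $I$ preserves the constraint, so $\sum_{k\in I}t_k\ge\sum_ip_i'$. The modification multiplies the odds of $I$ by at least $e^\Delta$. Hence
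\[
p_i'-p_i\ge(1-e^{-\Delta})p_i(1-p_i)\ge\Delta\, p_i(1-p_i)/2.
\]
Summing over $i$ gives the claim. \hfill$\Box$

\begin{lm}\label{mart}
Let $\psi(x)=\max(x^{1/4},x^{3/4})$. Let $S$ be a square integrable martingale started at $0$, with predictable variation $\langle S\rangle$. For all $n,y>0$, the probability that $|S|>y\sqrt n\,\psi(\langle S\rangle/n)$ at some time is at most $12/y^2$.
\end{lm}
{\it Proof.} By the maximal inequality, this happens while $2^jn<\langle S\rangle\le2^{j+1}n$ with probability at most $2^{j+1}/(y\psi(2^j))^2=2^{1-|j|/2}/y^2$. Sum over $j\in\mathbb Z$. \hfill$\Box$

\medskip
In particular, let $Y$ be a sum of terms in $[0,1]$, one for each observed arrival, with compensator $\Lambda$. Then $\langle Y-\Lambda\rangle\le\Lambda$, so
\begin{equation}\label{comp}
Y=\Lambda+o_\P(\Lambda+n)\qquad\mbox{whenever }n\to\infty.
\end{equation}

\section{Proofs}

Positive constants $c,C$ may change from line to line. They depend only on $d,N,K,c_0$, unless a subscript or the context shows otherwise. We take $m$ large throughout.

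Put $K_1=K^N$. Assumption \ref{A1} gives $b_j\le K_1b_k$ for $j\le k\le N$. For $1\le k<N$ it also gives $1/b_k=q_{k+1}\cdots q_N\le(K_1q_k)^N$. Consequently
\begin{equation}\label{gap}
b_j\le C\eps^{1/N}b_k\qquad\mbox{if }j<k<N\mbox{ and }b_k<\eps.
\end{equation}
A set of diameter at most $1$ never holds more than $N+1$ points. In particular $\ell\le Cm$.

Let $r$ be an index attaining the maximum in (\ref{L}). Then
\begin{equation}\label{r}
m\prod_{i<j}(b_iL)\ge M\quad\mbox{for }1\le j\le N,\quad\mbox{with equality for }j=r.
\end{equation}
The case $j=1$ shows that $n_0\ge M$, so $n_0\to\infty$ and $L\to\infty$ by Assumption \ref{A2}. The equality gives $(b_0L)^r\le CM/m\le CL^{-d}$. Comparing also $j=r$ with $j=r\pm1$, where these indices exist, we obtain
\begin{equation}\label{scales}
b_0L\le CL^{-d/N},\qquad b_{r-1}L\le1\le b_rL.
\end{equation}
It follows that $n_k\ge cM\to\infty$ for all $k<N$.

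\subsection{Proof of Theorem \ref{main}}

Here we assume Theorem \ref{kin}. Let $Z(s)=\sum_kb_k\Gamma_k(s)$ be the total birth rate, and put $p_k(s)=b_k\Gamma_k(s)/Z(s)$. Given $\delta>0$, call a time $s$ \emph{regular} if
\[
\Gamma_N(s)\ge c_\delta\ell/L\qquad\mbox{and}\qquad Z(s)\le\ell/(c_\delta L).
\]
We have $\E\int_0^\tau Z\,ds\le\ell$. By Theorem \ref{kin}(b) we can therefore choose $c_\delta$ so that, with probability at least $1-\delta$, the irregular times in $[0,\tau]$ have measure at most $\delta L$. At regular times
\begin{equation}\label{reg}
p_N\ge c_\delta^2,\qquad p_0\le\eta\, p_N,\qquad\mbox{where }\eta=n_0/(c_\delta\ell)\to0.
\end{equation}
The compensator of $w_{kN}$ is $\int_0^\tau b_k\Gamma_kp_N\,ds$. Apply Theorem \ref{kin}(c), and then take $\delta$ so small that half of the times provided there are regular. With (\ref{comp}) this gives
\begin{equation}\label{wlow}
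n_k/w_{kN}=O_\P(1),\qquad0\le k<N.
\end{equation}

Let $\hth$ be a constrained maximiser as in Lemma \ref{cut}, and arrange its coordinates in increasing order. Each gap between $\hth_j$ and $\hth_k$ corresponds to a set $I$ that separates $j$ from $k$, so that $w_I\ge w_{jk}$. The function $\phi(x)=\psi(x)/x$ is decreasing. Lemmas \ref{cut} and \ref{mart} thus give, for any non-random sequence $n>0$,
\begin{equation}\label{diff}
|\hth_j-\hth_k|\le\Xi\,n^{-1/2}\phi(w_{jk}/n),\qquad\Xi=O_\P(1).
\end{equation}
Taking $j=N$ and $n=n_k$ and using (\ref{wlow}), we get $\hth_k=O_\P(n_k^{-1/2})$. So with probability tending to $1$ the constraint is inactive, and $\hth$ is a global maximiser by concavity. It is unique, because ${\cal L}$ is strictly concave when all $w_{kN}$, $k<N$, are positive. This also proves (\ref{ratios}).

By (\ref{comp}) and Theorem \ref{kin}(a), $\pi_0/\bar t\to1$ in probability. The likelihood equation for $\theta_0$ reads
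\begin{equation}\label{eq0}
t_0e^{-\hth_0}=\sum_i\frac{p_{i0}}{\sum_jp_{ij}e^{\hth_j}}
=\pi_0+O\Bigl(\sum_{j<N}w_{0j}|\hth_j|\Bigr).
\end{equation}
We show that the remainder is $o_\P(\sqrt{n_0})$, using (\ref{diff}) with $n=n_0$. Write $w_{0j}=w_j'+w_j''$, according to whether the state just before an arrival is regular or not.

By (\ref{reg}), $w_j'\le\min(\pi_0,\eta w_{jN})$. Since $\min(1,\eta x)\phi(x)\le\eta^{1/4}$ for all $x>0$, we get
\[
w_j'|\hth_j|=O_\P(\eta^{1/4}\sqrt{n_0}).
\]
The compensator of $w_j''$ is at most $b_0m$ times the measure of the irregular times. Hence $w_j''\le2\delta n_0$ with probability at least $1-\delta-o(1)$. On this event, as $w_{0j}\ge w_j''$,
\[
w_j''|\hth_j|\le w_j''|\hth_0|+w_j''|\hth_j-\hth_0|\le2\delta n_0|\hth_0|+\Xi\sqrt{n_0}\,\psi(2\delta).
\]
Neither $\hth_0$ nor $\Xi$ depends on $\delta$, and $\delta$ is arbitrary. So the remainder is indeed $o_\P(\sqrt{n_0})$, and (\ref{eq0}) becomes
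\[
\hb_N/\beta_N-1=e^{-\hth_0}-1=\bigl(-S_0+o_\P(\sqrt{n_0})\bigr)/t_0.
\]
The same splitting shows that $w_{00}=o_\P(n_0)$. Thus $S_0$ has increments bounded by $1$ and predictable variation $\pi_0-w_{00}=\bar t(1+o_\P(1))$. The martingale central limit theorem (\cite{HH}, Corollary 3.1) gives $S_0/\sqrt{\bar t}\to{\cal N}(0,1)$, which proves asymptotic normality.

Finally, $\P_h$ corresponds to $\theta=(-h/\sqrt{\bar t},0,\dots,0)$. For this $\theta$,
\[
{\cal L}(\theta)=\theta_0S_0-\tfrac12\theta_0^2(\pi_0-w_{00})+O(|\theta_0|^3\pi_0)
=-hS_0/\sqrt{\bar t}-h^2/2+o_\P(1).
\]
So the family $\P_h$ is locally asymptotically normal with unit information. The last assertion is the local asymptotic minimax theorem (\cite{VW}, Theorem 3.11.5) for the loss ${\bf 1}_{\{|x|>y\}}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{kin}}

\paragraph{Input and paths.}
Take a unit Poisson process on $D_m\times[0,\infty)\times[0,K_1]$, called the \emph{input}. An input point $(x,s,u)$ is accepted if its \emph{mark} $u$ is at most the current value of $b_{\nu(x)}$. This constructs the birth process, and ``point'' alone will mean an accepted point. Deleting the input outside a set $U$ gives CSA \emph{on $U$}.

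A \emph{path} is a sequence of input points with increasing times and steps of length at most $1$. We bound paths by the usual count (cf.\ \cite{PY}). In a time interval of length $s\ge1$, the expected number of paths of $n$ points starting in $U$ is at most $|U|(Cs)^n/n!$. So the greatest distance ${\cal R}$ travelled by a path from $U$ satisfies
\begin{equation}\label{reach}
\P({\cal R}>u)\le|U|e^{-u}\qquad\mbox{for }u\ge Cs.
\end{equation}
If $r$ fixed points are added to the input, they cut any path into at most $r+1$ Poisson paths. Each piece starts in $U$ or within distance $1$ of an added point, and (\ref{reach}) applies to it. This lets us combine (\ref{reach}) with the multivariate Mecke formula.

If two inputs agree outside $U$, then any point accepted for just one of them is the end of a path from $U$ in their union. Indeed, such a point either lies in $U$ or has an earlier neighbour of the same kind.

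\paragraph{Cells and nuclei.}
Divide $D_m$ into equal cubic \emph{cells} whose diameter $\varsigma$ is at most $1/4$ and is bounded away from $0$. Take $\varsigma$ so small that $\ell$ shells $B(x,1+\varsigma)\setminus B(x,1)$ have total volume at most $c_0m/2$.

The \emph{ancestry} of a point $x$ is the set of points, including $x$, from which a path of accepted points leads to $x$. A cell is \emph{occupied} if the ancestries of the points within distance $1$ of it contain at least $r$ points in all. Otherwise it is \emph{void}, and then $\nu\le r-1$ on it. The state of a cell is determined by the history within distance $N+1$ of it, and an occupied cell stays occupied. A \emph{frontier} cell is a void cell that shares a face with an occupied one. Let $V(s)$ and $F(s)$ be the numbers of occupied and frontier cells.

A point is \emph{loose} if it arrives in a void cell, and \emph{attached} otherwise. A loose point has an ancestry of at most $r$ points, and so does any point within distance $1$ of a void cell. Such an ancestry lies within distance $N$ of the point and contains a point of type $0$.

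Let $v$ and $\varrho$ be the constants of Lemma \ref{deg} in the Appendix. A \emph{nucleus} is a set of $r$ input points of spatial diameter at most $4\varrho$ whose marks, in some order, are at most $K_1b_0,\dots,K_1b_{r-1}$. It is present once all of them have arrived. By (\ref{r}), the expected number of nuclei per unit volume at time $s$ is at most
\begin{equation}\label{nuc}
C(s/L)^rM/m.
\end{equation}

\begin{lm}\label{anc}
The following hold for CSA on any subset of $D_m$.
\begin{enumerate}
\item[(i)] A union of ancestries with at least $r$ points and diameter at most $4\varrho$ contains a nucleus.
\item[(ii)] Every occupied cell is within distance $1$ of the end of a path of accepted points that starts within distance $N+2$ of a nucleus.
\item[(iii)] At time $s\ge1$, the expected number of points in a unit ball is at most $Cb_0s+C(\ell/m)(s/L)^{d+r}$.
\end{enumerate}
\end{lm}
{\it Proof.} In (i), the $r$ earliest points have types at most $0,1,\dots,r-1$, so they form a nucleus.

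For (ii), suppose that some point $x$ within distance $1$ of the cell has an ancestry of at least $r$ points. Let $x'$ be the earliest point in that ancestry with the same property. The ancestry of $x'$ lies in $B(x',N)$, so (i) applies to it, and a path leads from $x'$ to $x$. If there is no such $x$, apply (i) to the union of the ancestries of all points within distance $1$ of the cell, and take a one-point path.

In (iii), the loose points contribute at most $Cb_0s$. By (ii), (\ref{reach}), (\ref{nuc}) and the Mecke formula, the attached points contribute at most $Cs^d(s/L)^rM/m$. \hfill$\Box$

\paragraph{The rate of growth near a cell.}
For a point $x$, let $g(x)$ be its distance to the earlier points, truncated at $1$. Loose points arrive at rate at most $K_1/L$ per unit volume, by (\ref{scales}). Their earlier neighbours lie within distance $N$ of a point of type $0$. Also, $|u|^{-1}$ is locally integrable because $d\ge2$. Hence, over a time interval of length at most $AL$,
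\begin{equation}\label{loose}
\E\sum_{x\in U\ {\rm loose}}\frac1{g(x)}\le C_A\,\E\,\#\{\mbox{points of type $0$ within distance $N+1$ of $U$}\}.
\end{equation}
The sum is over the arrivals in the interval, and the count is taken at its end. The bound also holds conditionally on the history before the interval.

For a cell $Q$ with centre $z_Q$, let $Q^+$ be the part of the domain in $B(z_Q,7\varrho)$. Let $g_Q$ be the least distance between two points of $B(z_Q,7\varrho+1)$, truncated at $1$. The \emph{level} $k_Q$ is the largest $k\le N$ such that
\[
|\{\nu\ge k\}\cap Q^+|\ge(N+1-k)v.
\]
If $k_Q<N$, then $|\{\nu=k_Q\}\cap Q^+|\ge v$. If $k_Q=N$ and $Q$ is void, then $|\{\nu=N\}\cap Q^+|\ge cg_Q$ by Lemma \ref{layer}. So for a void cell the birth rate $Z_Q$ in $Q^+$ satisfies
\begin{equation}\label{rate}
Z_Q\ge c\,\omega_Q,\qquad\mbox{where }\omega_Q=\min(g_Q,b_{k_Q}).
\end{equation}
At most $C$ points ever arrive in $Q^+$. Therefore, for any predictable $f\ge0$,
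\begin{equation}\label{budget}
\E\int f(s)Z_Q(s)\,ds\le C\,\E\sup_sf(s).
\end{equation}
A frontier cell is \emph{exceptional} if $k_Q<N$ and $B(z_Q,2\varrho)$ meets a nucleus. It is \emph{$\eps$-slow} if it is exceptional or $\omega_Q<\eps$.

The theorem rests on three propositions, which are proved in the subsections that follow. The first uses only Assumption \ref{A1} and holds for any choice of $r\in\{1,\dots,N\}$.

\begin{prop}\label{front}
Consider CSA on a cube of side at least $2$ made of cells. Let $\sigma\le\sigma'$ be bounded stopping times, let $G$ be an event determined by time $\sigma$, and write $\E_G=\E({\bf 1}_G\,\cdot)$. Suppose that on $G$, at time $\sigma$, every attached point is within distance $1$ of a nucleus.

Let $H$, $H^\circ$ and $H_\eps$ be the integrals over $[\sigma,\sigma']$ of the numbers of frontier, exceptional and $\eps$-slow cells. Let $W$ be the sum of $1/g(x)$ over the points $x$ that arrive before $\sigma'$, lie within distance $8\varrho$ of a cell occupied before $\sigma'$, and are either loose or present at time $\sigma$. Then, for $0<\eps<1$,
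\begin{align}
\E_GH_\eps&\le C\,\E_G\bigl(\eps^{1/N}H+W+H^\circ\bigr),\label{P1}\\
\E_GH&\le C\,\E_G\bigl(V(\sigma'-)+W+H^\circ\bigr).\label{P2}
\end{align}
\end{prop}

A \emph{block} is a cube made of cells with side between $L$ and $L+1$.

\begin{prop}\label{island}
Let $a>0$ be a sufficiently small constant. For every block there is an event, determined by the input in the block and of probability at least $c_a\ell/m$, on which at least $c_aL^d$ cells of the block are occupied at time $2aL$.
\end{prop}

\begin{prop}\label{conc}
For fixed $A$, uniformly in $s\le AL$,
\[
\E|\ell(s)-\E\ell(s)|+\E|\Gamma_0(s)-\E\Gamma_0(s)|=o(\ell).
\]
\end{prop}

We also use the relative isoperimetric inequality in the following form. Consider a box of cells whose sides are within a factor $2$ of each other. If it contains at least $n$ occupied and at least $n$ void cells, then it contains at least $cn^{1-1/d}$ frontier cells.

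\paragraph{Step 1: $\tau$ is of order $L$.}
Lemma \ref{anc}(iii) and Markov's inequality give $\P(\tau\le aL)\le Ca+o(1)$ for fixed $a<1$.

For the other direction, apply Proposition \ref{front} on $D_m$ with $\sigma=0$ and $\sigma'=\min(\tau,AL)$. Here $V(\sigma'-)\le C\ell$. By (\ref{loose}), $\E W\le C_An_0=o(\ell)$, and by (\ref{nuc}), $\E H^\circ\le C_ALM=o(\ell)$. Thus
\begin{equation}\label{global}
\E H\le C\ell+o(\ell),\qquad\E H_\eps\le C\eps^{1/N}\ell+o(\ell),
\end{equation}
where $C$ does not depend on $A$.

Fix a small $a$. Divide $D_m$ into boxes of cells with sides between $T$ and $2T$, where $T=C_a(m/M)^{1/d}$. The number of boxes is of order $M$, and each contains at least $c(T/L)^d$ disjoint blocks. Take $C_a$ large. By Proposition \ref{island} and the law of large numbers, with probability tending to $1$, the boxes with fewer than $c_aL^d$ occupied cells at time $2aL$ have total volume at most $c_0m/8$.

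An uncovered location in an occupied cell lies in one of the shells used to choose $\varsigma$. So on the event of Assumption \ref{A3}, the void cells at time $\tau$ have volume at least $c_0m/2$. The boxes in which they form a fraction at least $c_0/4$ then have total volume at least $c_0m/4$. Hence there are at least $c_aM$ boxes which contain at least $c_aL^d$ cells of each kind throughout $[2aL,\tau]$. By isoperimetry, with probability tending to $1$,
\begin{equation}\label{Flow}
F(s)\ge c_aML^{d-1}=c_a\ell/L\qquad\mbox{for all }s\in[2aL,\tau].
\end{equation}
Together with (\ref{global}), this gives $\P(\tau>AL)\le C_a/A+o(1)$ for $A\ge1$.

\paragraph{Step 2: proof of (b).}
Call a frontier cell \emph{good} if it is not $\eps$-slow and has no point within distance $1$. A frontier cell that does have such a point is within distance $N+1$ of a point of type $0$. By (\ref{rate}) and (\ref{budget}), the expected total time before $AL$ that these cells spend on the frontier without being $\eps$-slow is at most $C_An_0/\eps=o(\ell)$.

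Given $\delta$, choose $a$ small, then $A$ large, then $\eps$ small. By (\ref{global}), (\ref{Flow}) and Markov's inequality, the following holds with probability at least $1-\delta/2$. We have $\tau\le AL$, and there are at least $c_a\ell/(2L)$ good cells at all times in $[0,\tau]$ outside a set of measure $\delta L/2$.

Let $Q$ be good at time $s$, and let $0\le k\le N$. We specify an event on which $|\{\nu=k\}\cap Q^+|\ge c_\eps$ at time $s+1$. It concerns only the input within distance $1$ of $Q^+$ during $(s,s+1]$, and it has probability at least $c_\eps$.
\begin{itemize}
\item If $k\le k_Q$, require that there is no such input. The volume bound follows from Lemma \ref{layer}, since $\nu=0$ on $Q$ and $g_Q\ge\eps$.
\item If $k>k_Q$, choose a subset of $\{\nu=k_Q\}\cap Q^+$ of volume at least $c$ that lies in one cell. Require that there are exactly $k-k_Q$ input points, all in this subset and with marks at most $\eps/K_1$. They are all accepted because $b_{k_Q}\ge\eps$.
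\end{itemize}
These events are conditionally independent for cells $16\varrho$ apart, and $\ell/L\to\infty$. So, given at least $c_a\ell/(2L)$ good cells at time $s$, the inequality
\begin{equation}\label{allk}
\min_{0\le k\le N}\Gamma_k(s+1)\ge c_\delta\,\ell/L
\end{equation}
fails with conditional probability $o(1)$, uniformly. By Fubini's theorem, such failures occupy a set of times $s\le AL$ of expected measure $o(L)$. This proves (b), in fact for every $\Gamma_k$.

\paragraph{Step 3: proof of (c).}
For $k=0$ use Assumption \ref{A3} and Step 1. For $k\ge1$, the term $\ell b_k$ of $n_k$ is supplied by (\ref{allk}). If $k\ge r$, the other term is at most $M\le C\ell b_k$. It remains to obtain that term for $1\le k<r$.

Fix disjoint closed balls $B_1,\dots,B_N\subset B(0,1/4)$. For $k\le N$, let $G_z^k$ be the event that CSA on $B(z,2)$ places its first $k$ points in $z+B_1,\dots,z+B_k$, in this order, by time $aL$. After $j$ such points, both the total birth rate and the rate in $z+B_{j+1}$ are of order $b_j$. Allowing time $aL/N$ for each step gives
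\begin{equation}\label{clique}
\P(G_z^k)\ge c_a\prod_{j<k}\min(1,b_jL).
\end{equation}
CSA on $B(z,2)$ and CSA on its complement are independent. Their union is the full process as long as the first stays inside $B(z,1/4)$ and the second stays outside $B(z,3)$. By Lemma \ref{anc}(iii), the second enters $B(z,3)$ by time $2aL$ with probability at most $Ca+o(1)$.

Now let $1\le k<r$, and take $cm$ disjoint balls $B(z,2)\subset D_m$. Let $Y$ count those for which $G_z^k$ occurs and CSA on the ball has no further point up to time $2aL$. As $b_kL\le K_1$, the variable $Y$ is binomial with mean at least $c_am\prod_{j<k}(b_jL)\ge c_aM$. The expected number of these balls that are disturbed from outside is at most $(Ca+o(1))\E Y$. In each undisturbed one, $\nu=k$ on $B(z,1/2)$ throughout $[aL,2aL]$. So with probability at least $1-Ca-o(1)$ we have $\tau>2aL$ and $\Gamma_k\ge c\,\E Y$ on that interval. This proves (c).

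\paragraph{Step 4: proof of (a).}
For fixed $\gamma\in(0,1)$, let $s_\gamma$ be a $\gamma$-quantile of $\tau$. By Step 1, $s_\gamma\asymp L$. The events $\{\ell(s_\gamma)\ge\ell\}$ and $\{\ell(s_\gamma)\le\ell\}$ have probabilities at least $\gamma$ and $1-\gamma$. Proposition \ref{conc} therefore gives $\E|\ell(s_\gamma)-\ell|=o(\ell)$, and so
\[
\E\int_{s_\gamma}^{\max(\tau,s_\gamma)}\Gamma_N(s)\,ds\le\E(\ell-\ell(s_\gamma))_+=o(\ell).
\]
By (b), $\tau\le s_\gamma+o_\P(L)$. In particular the median $\bar\tau=s_{1/2}$ is at most $s_\gamma+o(L)$ for every $\gamma$. It follows that $\tau=\bar\tau+o_\P(L)$.

Put $\bar t=b_0\int_0^{\bar\tau}\E\Gamma_0(s)\,ds$. By Proposition \ref{conc}, the compensator $b_0\int_0^\tau\Gamma_0\,ds$ of $t_0$ equals $\bar t+o_\P(n_0)$. Assumption \ref{A3} then shows that $\bar t\asymp n_0$, and (\ref{comp}) completes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{front}}

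Call an attached point \emph{exposed} if it arrives during $(\sigma,\sigma']$ within distance $8\varrho$ of a cell that is void just before the arrival. Between an occupied and a void cell there is a frontier cell. So at time $s$ exposed points can arrive only in a union of at most $CF(s)$ cells. Write $j(x)$ for the type of $x$. Passing to compensators, we obtain
\begin{equation}\label{exposed}
\E_G\sum_{x\ {\rm exposed}}\frac1{b_{j(x)}}\le C\,\E_GH,\qquad
\E_G\sum_{x\ {\rm exposed}}\frac{{\bf 1}_{\{g(x)<\eps\}}}{g(x)}\le C\eps^{d-1}\E_GH.
\end{equation}
The second bound uses $\int_{B(0,\eps)}|u|^{-1}du\le C\eps^{d-1}$.

Suppose that at some time in $[\sigma,\sigma')$ the cell $Q$ is $\eps$-slow but not exceptional. Note that $Q$ was void at all earlier times. There are two cases.

In the first case $\omega_Q=g_Q<\eps$. The later point $x$ of a closest pair in $B(z_Q,7\varrho+1)$ has $g(x)\le\omega_Q$. It is either exposed or counted in $W$.

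In the second case $\omega_Q=b_{k_Q}<\eps$. Then $k_Q<N$, so $B(z_Q,2\varrho)$ meets no nucleus. Apply Lemma \ref{anc}(ii) to an occupied cell next to $Q$. The resulting path starts outside $B(z_Q,N^2+3)$ and ends in $B(z_Q,2)$, so the larger ball contains more than $N^2$ points. Lemma \ref{deg} now gives an index $k$, necessarily with $1\le k\le k_Q$, and $N$ points of type less than $k$ in $B(z_Q,\varrho)$. If all of them were loose, Lemma \ref{anc}(i) would give a nucleus in $B(z_Q,2\varrho)$. So one of them, say $x$, is attached. By the hypothesis on $G$ it arrived after $\sigma$, and hence it is exposed. By (\ref{gap}),
\[
1/\omega_Q\le C\eps^{1/N}/b_{j(x)}.
\]

For each $Q$ apply (\ref{rate}) and (\ref{budget}), with $f$ equal to ${\bf 1}_G/\omega_Q$ at the times just considered and to $0$ otherwise, taking left limits. Each point $x$ is used for at most $C$ cells. Summing over $Q$ and using (\ref{exposed}), we get
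\[
\E_G(H_\eps-H^\circ)\le C\,\E_GW+C(\eps^{d-1}+\eps^{1/N})\E_GH.
\]
This is (\ref{P1}), since $d\ge2$.

At most $2dV(\sigma'-)$ cells are ever on the frontier before $\sigma'$. So (\ref{rate}) and (\ref{budget}) also give $\E_G(H-H_\eps)\le C\eps^{-1}\E_GV(\sigma'-)$. Add this to (\ref{P1}) and fix $\eps$ small. As $H$ is bounded, the term in $\E_GH$ can be moved to the left, and (\ref{P2}) follows. \hfill$\Box$

\subsection{Proof of Proposition \ref{island}}

We first study CSA on the block $U$. Take $z\in U$ at distance at least $L/4$ from the boundary, and put $G_z=G_z^N$. By (\ref{clique}), (\ref{r}) and (\ref{scales}), $\P(G_z)\ge c_aM/m$.

Let $\sigma$ be the time of the $N$th arrival for CSA on $B(z,2)$, truncated at $aL$. Let $\zeta$ be the first time at which either the input in $U\setminus B(z,2)$ contains a nucleus, or CSA on $U\setminus B(z,2)$ enters $B(z,3)$. This time is independent of $G_z$. By (\ref{nuc}) and Lemma \ref{anc}(iii),
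\begin{equation}\label{zeta}
\P(\zeta\le2aL)\le Ca+o(1).
\end{equation}

Put $G=G_z\cap\{\sigma<\zeta\}$. On $G$, the configuration at time $\sigma$ consists of $N$ points in $B(z,1/4)$, which include a nucleus, and of points outside $B(z,3)$. By Lemma \ref{anc}(ii) the latter are loose and have ancestries of fewer than $r$ points. So the hypothesis of Proposition \ref{front} holds.

During $[\sigma,\zeta)$ every nucleus lies in $B(z,4\varrho+2)$. If $B(z_Q,2\varrho)$ meets one, then $Q^+$ contains $B(z,1/2)$, on which $\nu\ge N$. Hence there are no exceptional cells during this time. Also, at most $N$ points of any path of accepted points arrive by time $\sigma$. By Lemma \ref{anc}(ii) and (\ref{reach}), there is thus a constant $C_1$ with the following property for $s\ge1$. Given $G$, with probability at least $1-Ce^{-s}$, all cells occupied before $\min(\sigma+s,\zeta)$ lie in $B(z,C_1s)$. If this fails, we say that there is an \emph{escape} at scale $s$.

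Let $\lambda\in(0,1)$ be a small constant, and put
\[
s_j=2^{-j}aL,\qquad y_j=(\lambda2^{-j/N}s_j)^d.
\]
Let $J$ be the first index with $y_J\le1$. Then $2^J\le L$ and $s_J\to\infty$. So the conditional probability of an escape at some scale $s_j$, $j<J$, is $o(1)$.

For $j<J$ apply Proposition \ref{front}, with $\sigma'$ the first moment from $\sigma$ on at which the time reaches $\sigma+s_j$ or $\zeta$, or $V\ge y_j$, or an occupied cell is not contained in $B(z,C_1s_j)$. The $N$ central points contribute at most $C$ to $W$. For the other points we use (\ref{loose}) twice: for CSA on $U\setminus B(z,2)$, which is independent of $G_z$, and for the arrivals after $\sigma$. This gives $\E_GW\le C\P(G_z)(1+b_0Ls_j^d)$. As $y_j>1$ and $H^\circ=0$,
\begin{equation}\label{Hj}
\E_GH\le C\,\P(G_z)\,(y_j+b_0Ls_j^d).
\end{equation}

Suppose that $G_z$ occurs, $\zeta>2aL$ and there is no escape, but that $V(\sigma+s_0)<y_0$. Since $V(\sigma+s_J)\ge1\ge y_J$, there is $j<J$ with
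\[
V(\sigma+s_{j+1})\ge y_{j+1}\qquad\mbox{and}\qquad V(\sigma+s_j)<y_j.
\]
For this $j$ we have $\sigma'=\sigma+s_j$, and isoperimetry gives $H\ge cs_jy_j^{1-1/d}$. By (\ref{Hj}), Markov's inequality and (\ref{scales}), the probability of all this, divided by $\P(G_z)$, is at most
\[
C\sum_{j<J}\Bigl(\lambda2^{-j/N}+b_0L\,(\lambda2^{-j/N})^{1-d}\Bigr)
\le C\lambda+C_\lambda L^{-d/N}L^{(d-1)/N}=C\lambda+o(1).
\]

To pass to CSA on $D_m$, require also that, up to time $2aL$, no path in $U\setminus B(z,2)$ starts within distance $1$ of $\partial U$ and travels a distance $L/8$. This event is independent of $G_z$, and for small $a$ its probability tends to $1$ by (\ref{reach}). On it, the cells in $B(z,C_1aL)$ have the same states for CSA on $U$ and on $D_m$.

Take $a$ and $\lambda$ small. In view of (\ref{zeta}), we have found an event inside $G_z\cap\{\zeta>2aL\}$, of probability at least $\P(G_z)/2$, on which at least $y_0=(\lambda aL)^d$ cells of $U$ are occupied at time $2aL$. For centres $z,z'$ more than $5$ apart these events are disjoint, because $G_{z'}$ produces a nucleus outside $B(z,2)$. Their union over $cL^d$ such centres has probability at least $c_aL^dM/m=c_a\ell/m$. \hfill$\Box$

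\subsection{Proof of Proposition \ref{conc}}

Let $Y$ be either the number of attached points at time $s$ or the volume of the part of $D_m$ within distance $1$ of them. It differs from $\ell(s)$, respectively from $m-\Gamma_0(s)$, by at most $C$ times the number of loose points. That number has mean at most $C_An_0=o(\ell)$. So it suffices to prove that $\Var\,Y=o(\ell^2)$.

Divide $D_m$ into cubes of side between $L$ and $2L$. Let $Y_U$ be the value of $Y$ after the input in one such cube $U$ is resampled. Let ${\cal R}$ be the greatest distance travelled up to time $AL$ by a path from $U$ in the union of the two inputs. The two sets of attached points agree at distances more than ${\cal R}+N+2$ from $U$. Hence
\[
|Y-Y_U|\le C(L+{\cal R})^d.
\]
The difference is zero unless one of the processes has an attached point within that distance. In that case, by Lemma \ref{anc}(ii), some nucleus lies within distance ${\cal R}+{\cal R}'+C$ of $U$, where ${\cal R}'$ is the greatest distance travelled by a path starting within distance $N+2$ of that nucleus.

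Sum over nuclei by the Mecke formula. By (\ref{reach}), ${\cal R}/L$ and ${\cal R}'/L$ have exponential tails, uniformly in the added points. With (\ref{nuc}) this gives $\E(Y-Y_U)^2\le C_AL^{3d}M/m$. The Efron--Stein inequality now yields
\[
\Var\,Y\le\tfrac12\sum_U\E(Y-Y_U)^2\le C_AML^{2d}=C_A\ell^2/M=o(\ell^2).
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{conv}}

Assumption \ref{A1} holds, so we may use Proposition \ref{front} with $r=1$. For $n\le\ell$ let $\tau_n$ be the time of the $n$th arrival. Take $\sigma=0$ and $\sigma'=\min(\tau_n,T)$.

Loose points now have type $0$, so $W\le n$. Every frontier cell has level at least $1$, and $b_k\ge c$ for $1\le k\le N$. So exceptional cells have $Z_Q\ge c$, and $\E H^\circ\le Cn$ by (\ref{budget}). Letting $T\to\infty$ in (\ref{P2}), we get
\[
\E\int_0^{\tau_n}F(s)\,ds\le Cn.
\]
Between $\tau_{\lceil n/2\rceil}$ and $\tau_n$ there are at least $cn$ occupied cells and at least $cm$ void cells, so $F\ge cn^{1-1/d}$. Thus $\E(\tau_n-\tau_{\lceil n/2\rceil})\le Cn^{1/d}$. Repeated halving gives $\E(\tau_\ell-\tau_1)\le C\ell^{1/d}$, and therefore
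\[
\E t_0\le1+Cb_0m\ell^{1/d}=O(1).
\]
By (\ref{lik}), the likelihood ratio of the doubled rates to the true ones is
\[
2^{-t_0}\prod_i(1-p_{i0}/2)^{-1}\ge2^{-t_0}.
\]
So events whose probabilities tend to $1$ under the true rates have probabilities bounded away from $0$ under the doubled rates. Apply this to the event that the estimator is less than $3\beta_N/2$. \hfill$\Box$

\section{Numerical example}

We compare the results with the two realisations reported in \cite{PS11}. They have $d=N=2$ and interaction radius $0.02$ in the unit square, so $m=2500$ in our units. The values of $t_0$ below come from the figure captions of that paper. The relative half-width is half the length of the published $95\%$ interval for $\beta_2$, divided by $\hb_2$.

\begin{center}\footnotesize
\begin{tabular}{|l|l|c|c|c|c|c|c|}
\hline
$(\beta_1,\beta_2)$ & $\ell$ & 200 & 500 & 1000 & 2000 & 3000 & jamming\\
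\hline
$(300,500)$ & $t_0$ & 16 & 25 & 34 & 43 & 47 & 48\\
 & $t_0/\ell^{1/3}$ & 2.7 & 3.1 & 3.4 & 3.4 & 3.3 & 2.9\\
 & relative half-width & 0.57 & 0.44 & 0.36 & 0.32 & 0.30 & 0.30\\
 & $1.96/\sqrt{t_0}$ & 0.49 & 0.39 & 0.34 & 0.30 & 0.29 & 0.28\\
\hline
$(100,100)$ & $t_0$ & 43 & 62 & 84 & 95 & 106 & 108\\
 & $t_0/\ell^{1/3}$ & 7.4 & 7.8 & 8.4 & 7.5 & 7.3 & 6.6\\
 & relative half-width & 0.42 & 0.31 & 0.25 & 0.22 & 0.21 & 0.20\\
 & $1.96/\sqrt{t_0}$ & 0.30 & 0.25 & 0.21 & 0.20 & 0.19 & 0.19\\
\hline
\end{tabular}
\end{center}

The ratio $t_0/\ell^{1/3}$ is nearly constant, in line with Corollary \ref{cor}(i). The half-width approaches $1.96/\sqrt{t_0}$ as $t_0/\ell$ becomes small, in line with Theorem \ref{main}. The last column is outside Assumption \ref{A3}, but it shows the same behaviour.

It was noted in \cite{PS11} that the last interval for $\beta_2$ in the first realisation is wider than the one before it, and numerical error was offered as a possible cause. The table suggests another. Only one of the last $1407$ points had type $0$, so the relative width stayed the same while the estimate rose from $521$ to $533$.

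\appendix
\renewcommand{\thesection}{A}
\setcounter{lm}{0}
\section*{Appendix. Two geometric lemmas}

\begin{lm}\label{layer}
Let $U$ be a convex set of diameter at most $\Delta$. Consider at most $n$ points whose mutual distances are at least $g\in(0,1]$. If $\{\nu\ge k\}\cap U$ and $\{\nu\le k\}\cap U$ both have volume at least $v_0$, then $|\{\nu=k\}\cap U|\ge cg$, where $c=c(d,\Delta,n,v_0)>0$.
\end{lm}
{\it Proof.} We may assume that $|\{\nu<k\}\cap U|\ge v_0/2$, since otherwise the claim is immediate. Let $U'$ be the convex set of locations at distance more than $\eta_0$ from the complement of $U$. Choose the constant $\eta_0\le1/2$ so that $|U\setminus U'|\le v_0/4$.

A surface that divides a convex set into two parts has area at least a constant times the smaller volume divided by the diameter (\cite{LS}). So the boundary of $\{\nu\ge k\}$ in $U'$ has area at least $c$. This boundary lies on the unit spheres about the points. One sphere, with centre $x$ say, therefore carries a part $\Sigma$ of it with area at least $c/n$.

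Let $x'$ be another point. For $u$ on the sphere about $x$,
\[
|u-x'|^2-1=2(u-x)\cdot(x-x')+|x-x'|^2.
\]
As $|x-x'|\ge g$, the locations $u$ within distance $\eta g$ of the sphere about $x'$ lie in a slab of width $3\eta$. They have area at most $C\sqrt\eta$. So for a small constant $\eta\le\eta_0$, half of $\Sigma$ is at distance more than $\eta g$ from all the other spheres. The radial segments of length $\eta g$ drawn inwards from this half lie in $\{\nu=k\}\cap U$. They fill a volume at least $cg$. \hfill$\Box$

\begin{lm}\label{deg}
There are $v>0$ and an integer $\varrho\ge N^2+N+5$, depending only on $d$ and $N$, with the following property. Take a sequence of points with types at most $N$ in a cube $D$ of side at least $2$, and suppose that $B(z,N^2+3)$ contains more than $N^2$ of them. Then for some $k\in\{1,\dots,N\}$,
\[
|\{\nu\ge k\}\cap D\cap B(z,\varrho+1)|\ge Nv,
\]
and, if $k<N$, the ball $B(z,\varrho)$ contains at least $N$ points of type less than $k$. We may also require that $(N+1)v\le2^{-d}|B(0,1/2)|$.
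\end{lm}
{\it Proof.} Let $k\le N$ be the largest integer such that some point $x\in B(z,\varrho)$ has at least $2k-3$ neighbours, earlier or later, other than itself. Then $k\ge1$, and for $k=1$ the volume bound is clear.

For $k\ge2$, let $e_1,\dots,e_{2k-3}$ be the unit vectors from $x$ towards $2k-3$ of its neighbours. For a small $c$, at least half of all unit vectors $e$ satisfy $|e\cdot e_i|\ge c$ for every $i$. For each such $e$, one of $\pm e$ has inner product at least $c$ with $k-1$ of the $e_i$. Moving from $x$ in that direction by at most $c$, we stay within distance $1$ of these $k-1$ neighbours and of $x$. So $\nu\ge k$ on a subset of $B(x,1)$ whose volume is bounded below. Fold this subset into $D$ by reflections in the faces. Folding does not increase the distance to any point of $D$, and it has bounded multiplicity. This gives the volume bound for small $v$.

Now let $k<N$. Every point of $B(z,\varrho)$ has at most $2k-2$ neighbours. Suppose that fewer than $N$ of these points have type less than $k$, and let $u_j$ be the number of points in $B(z,j)$. The types of the points in $B(z,j)$ add up to at most the number of neighbouring pairs in $B(z,j+1)$. So $k(u_j-N)\le(k-1)u_{j+1}$ for integers $j<\varrho$, which implies
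\[
u_j-N^2\le(1-1/N)(u_{j+1}-N^2).
\]
Iterate from $j=N^2+3$ and use $u_\varrho\le C\varrho^d$. We get
\[
1\le C\varrho^d(1-1/N)^{\varrho-N^2-3},
\]
which is false for large $\varrho$. \hfill$\Box$

\end{document}
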